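# Deterministic Approximation Schemes for Geometric k-Clustering with Any Norm Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Ostrovsky and Rabani gave randomized polynomial time approximation schemes for clustering $n$ points in dimension $d$ around a fixed number $k$ of centers. Their objective is the sum of distances, under the Hamming, $L^1$, $L^2$, or squared $L^2$ distance. We strengthen this theorem in four respects. The objective may be any monotone norm of the vector of distances. The distance may be $L^p$ for any fixed $1\le p<\infty$. The algorithm is deterministic. Its running time is $2^{\tilde O(k/\epsilon^{\max\{2,p\}})}\,nd\log n$. All four of the original problems are covered.

For general norm objectives, the closest earlier scheme, due to Abbasi et al., is randomized, has exponent $\tilde O(k/\epsilon^5)$, and among high dimensional normed spaces treats only $L^2$. In $L^1$, to our knowledge, no scheme with running time $g(k,\epsilon)\,\mathrm{poly}(n,d)$ was known even for $k$-center. The range of $p$ is best possible unless P = NP. We also give a deterministic polynomial time approximation scheme for every norm objective in the Hamming cube, for fixed $k$.

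## 1 Introduction

Let $X$ be a set of $n\geq 2$ data points in $\mathbb R^d$. A set $C$ of at most $k$ centers determines a distance vector $v^C\in\mathbb R^X$, with entries
$$v^C_x=\min_{c\in C}\|x-c\|_p .$$
To compare two choices of centers, one has to condense this vector into a number. The sum of the entries gives $k$-median, the sum of their squares gives $k$-means, and the largest entry gives $k$-center. One may also weight the points, add up only the $\ell$ largest entries, or take the worst average over several groups of points.

These are all instances of one problem. A norm $f$ on $\mathbb R^X$ is *monotone* if $f(u)\le f(v)$ whenever $0\le u\le v$. The problem is to choose $C\subset\mathbb R^d$ so as to minimize $\mathrm{cost}(C)=f(v^C)$. Our main result (Theorem 8) is a deterministic $(1+\epsilon)$-approximation algorithm for every such $f$ and every fixed $1\le p<\infty$. With $q=\max\{2,p\}$, it runs in time
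$$T\cdot nd\log n,\qquad\text{where}\quad T=(k/\epsilon)^{O(k\epsilon^{-q}\log^2(1/\epsilon))},$$
and it computes $T\log n$ subgradients of $f$.

Ostrovsky and Rabani [23] treated the sum of distances in the Hamming cube, in $L^1$, in $L^2$, and under squared $L^2$ distance. Their schemes are randomized, and the degree of the polynomial running time grows with $k$ and $1/\epsilon$. Sampling later led to randomized schemes that are linear in $nd$, both in Euclidean space [20] and in the cube [2, 15]; see [12] for a recent streaming version. For $k$-means the exponent can be taken to be $\tilde O(k/\epsilon)$ [13], and there are nearly matching conditional lower bounds [7, 19].

Less is known without randomness. In the cube, Fomin, Golovach, Lokshtanov, Panolan, and Saurabh [15] obtain time $d\cdot n^{O(k^2\epsilon^{-2}\log(1/\epsilon))}$. For sums of powers of Euclidean distances, Cohen-Addad, Saulpic, and Schwiegelshohn [8] obtain time $2^{(k/\epsilon)^{O(1)}}\mathrm{poly}(n,d)$. We get deterministic time $2^{\tilde O(k/\epsilon^2)}nd\log n$ in all four settings of [23]. For these four problems the improvement is over the deterministic algorithms; we do not claim to be faster than the randomized ones.

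The work closest to ours is that of Abbasi, Banerjee, Byrka, Chalermsook, Gadekar, Khodamoradi, Marx, Sharma, and Spoerhase [1]. They handle every monotone norm objective in spaces of bounded algorithmic scatter dimension. Euclidean space is one of these, and there they get a randomized algorithm with running time $2^{\tilde O(k/\epsilon^5)}\mathrm{poly}(n,d)$. For $p=2$ we remove the randomness and lower the exponent to $\tilde O(k/\epsilon^2)$. For $p\ne 2$ we know of no earlier scheme for general norm objectives with running time $g(k,\epsilon)\,\mathrm{poly}(n,d)$. The space $L^1$ poses a particular difficulty: it is not uniformly convex, and even coresets for 1-center must grow with the dimension [4].

Two hardness results limit further extensions. In $L^\infty$, Cohen-Addad, Karthik, and Lee [6] show that $k$-median has no polynomial time approximation scheme for some constant $k$, unless P = NP. In the cube, where centers must be binary, Cygan et al. [9] show that 1-center has no scheme with running time $g(\epsilon)\,\mathrm{poly}(n,d)$, unless FPT = W[1]. Polynomial time schemes do exist for 1-center [21, 22] and for $k$-center with fixed $k$ [17]. We extend them to every monotone norm, in time $n^{O(k\epsilon^{-2}\log(1/\epsilon))}d$.

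Our algorithm repeatedly picks a badly served point, guesses its cluster, and corrects the center of that cluster. This outline is due to Bădoiu, Har-Peled, and Indyk [3]. The use of a subgradient of $f$ to weight the points is taken from [1]. Two things are needed to make the outline work in our setting.

The first is a bound on the number of corrections that does not depend on $d$. We cut each coordinate axis into segments, and let a center occupy each segment fractionally. The $p$-th power of the distance then becomes an affine function of the center, as in separable convex programming [16]. We show that with suitable weights on the segments, this function is nearly a fixed term plus an inner product with a short vector in a Hilbert space. A composite gradient step, analyzed as in [10], then makes progress independent of $d$.

The second is a short list of corrections that is sure to contain a good one. We project the gradients onto their principal directions, as Feldman, Schmidt, and Sohler [14] do with the data points for $k$-means. We then step along the *projected* gradients. The steps that provably make progress form a halfspace in low dimension, so a deterministic net for halfspaces [5] contains one of them.

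## 2 Hilbert Space Embeddings

**Notation.** Fix $1\le p<\infty$ and put $q=\max\{2,p\}$. We write $\|\cdot\|$ for the $L^p$ norm on $\mathbb R^d$. Constants hidden by $O(\cdot)$ depend only on $p$. Running times count operations on real numbers: arithmetic, comparisons, $\exp$, $\log$, and rounding. Rounding serves only to set integer parameters and multiplicities, and to locate a coordinate in a geometric grid.

Let $0<\eta\le\frac12$. A *segment* is a pair $I=(i,u)$, where $1\le i\le d$ and $u=\pm(1+\eta)^h$ for some $h\in\mathbb Z$. We identify it with the interval between $u$ and $u^+=(1+\eta)u$ on the $i$-th axis. Its weight is
$$\omega_I=|u^+|^p-|u|^p=\int_I p|t|^{p-1}\,dt .$$
Let $\mathcal H$ be the Hilbert space of real functions on segments with inner product $\langle F,G\rangle=\sum_I\omega_IF(I)G(I)$. Its norm is denoted $|\cdot|_{\mathcal H}$.

**Definition.** A *fractional center* is a function $F$ from segments to $[0,1]$ that vanishes on all segments sufficiently far from the origin. Its *mass* $\mu(F)$ and its *location* $y(F)\in\mathbb R^d$ are given by
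$$\mu(F)=\sum_I\omega_IF(I),\qquad y(F)_i=\sum_u F(i,u)\,(u^+-u).$$

These series converge absolutely, and $F\in\mathcal H$. The first lemma says that fractional centers can imitate any point of $\mathbb R^d$, and that little is lost in returning from a fractional center to its location.

**Lemma 1.** There is a constant $K=K(p)\ge2$ with the following property. Let $0<\eta\le1/K$ and $B=K\eta^{2-q}\ln(1/\eta)$. For every $x\in\mathbb R^d$ one can compute in time $O(d\eta^{-2})$ a vector $g_x\in\mathcal H$, with $O(d\eta^{-2})$ nonzero entries, such that the functions
$$\ell_x(F)=\|x\|^p+\mu(F)-\langle g_x,F\rangle$$
satisfy:

1. $|g_x|_{\mathcal H}^2\le B\|x\|^p$.
2. For every fractional center $F$, $\ \ell_x(F)\ge(1-K\eta)\|x-y(F)\|^p-K\eta\|x\|^p$.
3. For every $c\in\mathbb R^d$ there is a fractional center $F_c$ with $|F_c|_{\mathcal H}^2\le\|c\|^p$, such that for all $x$, $\ \ell_x(F_c)\le\|x-c\|^p+K\eta(\|x\|^p+\|c\|^p)$.

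**Proof.** Define
$$L_x(F)=\|x\|^p+\sum_{(i,u)}F(i,u)\left(|u^+-x_i|^p-|u-x_i|^p\right).$$
We first show that
$$L_x(F)\ge\|x-y(F)\|^p. \tag{1}$$
Write $y=y(F)$ and fix $i$. Let $\sigma$ be a subgradient of $t\mapsto|t-x_i|^p$ at $y_i$. The convex function $\chi(t)=|t-x_i|^p-\sigma t$ is minimized at $y_i$. As $t$ moves away from the origin in either direction, $\chi$ can decrease only between $0$ and $y_i$, and its total decrease there is $\chi(0)-\chi(y_i)$. Since $0\le F\le1$,
$$\sum_uF(i,u)\left(\chi(u^+)-\chi(u)\right)\ge\chi(y_i)-\chi(0).$$
Add $\sigma y_i=\sigma\sum_uF(i,u)(u^+-u)$ to both sides and sum over $i$. This gives (1).

Next, let $\psi(s)=1-|1-s|^{p-1}\mathrm{sgn}(1-s)$. Then
$$|\psi(s)|=O(|s|)\ \text{ for }|s|\le1,\qquad |\psi(s)|=O(|s|^{p-1})\ \text{ for }|s|\ge1. \tag{2}$$
For $I=(i,u)$ put
$$h_x(I)=1-\frac{|u^+-x_i|^p-|u-x_i|^p}{\omega_I}=\frac1{\omega_I}\int_I\psi(x_i/t)\,p|t|^{p-1}\,dt .$$
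Thus $L_x(F)=\|x\|^p+\mu(F)-\sum_I\omega_Ih_x(I)F(I)$. Set $g_x(I)=h_x(I)$ if $\eta|x_i|\le|u|\le|x_i|/\eta$, and $g_x(I)=0$ otherwise. This leaves $O(\eta^{-2})$ nonzero entries on each axis. If $x_i=0$, then both $h_x$ and $g_x$ vanish on axis $i$.

By Jensen's inequality, (2), and the substitution $|t|=\tau|x_i|$, the contribution of axis $i$ to $|g_x|_{\mathcal H}^2$ is at most
$$O(|x_i|^p)\left(\int_\eta^1\tau^{2-p}\,\frac{d\tau}\tau+\int_1^{2/\eta}\tau^{p-2}\,\frac{d\tau}\tau\right)=O\!\left(|x_i|^p\,\eta^{2-q}\ln(1/\eta)\right).$$
This proves the first claim.

Now consider the entries that were dropped. Segments with $|u|<\eta|x_i|$ lie in the range $|t|\le2\eta|x_i|$, where the integrand defining $h_x$ is $O(|x_i|^{p-1})$. Hence $\sum\omega_I|h_x(I)|=O(\eta|x_i|^p)$ over these segments. Segments with $|u|>|x_i|/\eta$ have $|h_x(I)|=O(\eta)$. Therefore
$$|\ell_x(F)-L_x(F)|=O(\eta)\left(\|x\|^p+\mu(F)\right). \tag{3}$$

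To bound $\mu(F)$, choose a constant $\lambda\ge1$ such that $|\psi(s)|\le\frac12$ for $|s|\le1/\lambda$. Segments with $|u|\ge\lambda|x_i|$ have $|h_x(I)|\le\frac12$. Over the other segments of axis $i$, (2) gives $\sum\omega_I|h_x(I)|=O(|x_i|^p)$. So $L_x(F)\ge\frac12\mu(F)-O(\|x\|^p)$. Substituting into (3), we get
$$\ell_x(F)\ge(1-K\eta)L_x(F)-K\eta\|x\|^p$$
for a large enough $K$. The second claim now follows from (1).

For the third claim, round each nonzero coordinate of $c$ toward zero to a number of the form $\pm(1+\eta)^h$, and call the result $\tilde c$. Then $\|\tilde c\|\le\|c\|$ and $\|c-\tilde c\|\le\eta\|c\|$. Let $F_c$ be the indicator of the segments that lie between $0$ and $\tilde c_i$, over all axes $i$. The sums telescope, so $|F_c|_{\mathcal H}^2=\mu(F_c)=\|\tilde c\|^p$ and
$$L_x(F_c)=\|x-\tilde c\|^p\le\|x-c\|^p+p\eta\|c\|\,(\|x\|+2\|c\|)^{p-1}.$$
Together with (3), this proves the claim. ∎

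**Moving a fractional center.** For $\theta>0$ and a finitely supported $g\in\mathcal H$, let $\mathrm{Step}_\theta(F,g)$ be the fractional center whose value on $I$ is the point of $[0,1]$ closest to $F(I)+\theta(g(I)-1)$. Its support is contained in the union of the supports of $F$ and $g$. We measure progress toward a fractional center $F^*$ by
$$\Phi(F,F^*)=\tfrac12|F-F^*|_{\mathcal H}^2+\theta\mu(F)\ \ge 0 .$$

**Lemma 2.** Let $\delta,B>0$, let $N,R\ge0$, and put $\theta=\delta/B$. Suppose that $|g|_{\mathcal H}^2\le BN$ and
$$\mu(F)-\mu(F^*)-\langle g,F-F^*\rangle\ge\delta(N+R).$$
Then $F'=\mathrm{Step}_\theta(F,g)$ satisfies $\Phi(F',F^*)\le\Phi(F,F^*)-\theta\delta R$.

**Proof.** Let $a,a',b,\gamma$ be the values of $F,F',F^*,g$ on one segment. Since $b\in[0,1]$, the choice of $a'$ gives $(a+\theta(\gamma-1)-a')(b-a')\le0$. Equivalently,
$$\tfrac12(a'-b)^2\le\tfrac12(a-b)^2-\tfrac12(a-a')^2+\theta(b-a')+\theta\gamma(a'-b).$$
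Using $\theta\gamma(a'-a)\le\frac12\theta^2\gamma^2+\frac12(a-a')^2$, we obtain
$$\tfrac12(a'-b)^2+\theta a'\le\tfrac12(a-b)^2+\theta a-\theta(1-\gamma)(a-b)+\tfrac12\theta^2\gamma^2 .$$
Multiply by $\omega_I$ and sum over all segments. The change in $\Phi$ is at most $-\theta\delta(N+R)+\frac12\theta^2BN\le-\theta\delta R$. ∎

**Reducing the dimension.** We need approximate principal directions in deterministic linear time. The next lemma combines greedy approximation [18] with the merge-and-reduce technique (see [5]).

**Lemma 3.** Let a probability distribution on $n$ vectors in the unit ball of a Hilbert space be given, and let $M$ be a positive integer. With $O(nM)$ inner products and operations one can select $M$ of the vectors, with repetitions, whose average is within distance $9/\sqrt M$ of the mean.

**Proof.** Consider a block of $b$ vectors with positive weights and weighted mean $\bar z$. Select $z_1,\dots,z_s$ from the block in turn, so that $\langle\sum_{i<t}(z_i-\bar z),\,z_t-\bar z\rangle\le0$ for each $t$. This is possible because the weighted average of this inner product over the choices of $z_t$ is zero. The squared norm of $\sum_{i\le s}(z_i-\bar z)$ is then at most $4s$. So the average of the selected vectors is within $2/\sqrt s$ of $\bar z$. Using the Gram matrix of the block, the work is $O(b^2+bs)$.

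Discard the vectors of weight zero, and proceed in rounds $i=0,1,\dots$, with $s_i=2^iM$. If at most $8s_i$ vectors remain, treat them as one block, select $M$ of them, and stop. Otherwise, split them into blocks of size between $4s_i$ and $8s_i$. Replace each block by $s_i$ selected vectors, which share its weight equally.

At most $n/4^i$ vectors enter round $i$, so this round costs $O(nM/2^i)$. The total error is at most $2/\sqrt M+\sum_i2/\sqrt{s_i}\le9/\sqrt M$. ∎

**Lemma 4.** Let $(u_x)_{x\in X}$ lie in the unit ball of $\mathcal H$, let $\pi$ be a probability distribution on $X$, and let $m$ be a positive integer. With $n\,m^{O(1)}$ inner products and operations one can find an orthonormal basis of a subspace $E$ of dimension at most $m$, contained in the span of $81m^2$ of the vectors, whose orthogonal projection $\Pi$ satisfies
$$\sum_x\pi_x\langle u_x-\Pi u_x,V\rangle^2\le\frac2m|V|_{\mathcal H}^2\qquad\text{for all }V\in\mathcal H .$$

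**Proof.** Apply Lemma 3 with $M=81m^2$ to the tensors $u_x\otimes u_x$, whose inner products are $\langle u_x,u_{x'}\rangle^2$. Let $\Sigma$ be their mean, and let $\Sigma'$ be the average of the selected tensors. These are positive semidefinite operators of trace at most 1. They differ by at most $1/m$ in Hilbert–Schmidt norm, and hence in operator norm.

Compute orthonormal coordinates for the span $S$ of the selected vectors, and start with $E=\{0\}$. While some unit vector $z\in S\cap E^\perp$ has $\langle z,\Sigma'z\rangle>1/m$, add it to the basis of $E$. Symmetric Gaussian elimination on the form $\langle z,\Sigma'z\rangle-|z|_{\mathcal H}^2/m$ finds such a vector, or shows that there is none. By the trace bound, at most $m$ vectors are added.

At the end, $\langle z,\Sigma'z\rangle\le|z|_{\mathcal H}^2/m$ for all $z\in E^\perp$. For $z=V-\Pi V$, the sum in the lemma equals $\langle z,\Sigma z\rangle\le2|z|_{\mathcal H}^2/m$. ∎

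**Nets.** We use the deterministic construction of nets in [5], specialized to halfspaces.

**Lemma 5 (Chazelle and Matoušek).** Let a probability distribution $\pi$ on $n$ points in $\mathbb R^{m}$ be given, and let $0<\nu\le\frac12$. In deterministic time $(m/\nu)^{O(m)}n$ one can select $O((m/\nu)\log(m/\nu))$ of the points so that every closed halfspace of probability at least $\nu$ contains a selected point.

We call the selected set a *$\nu$-net*. The weighted form stated here follows from the uniform one by taking $\lceil n\pi_x\rceil$ copies of each point $x$, at most $2n$ in all, and replacing $\nu$ by $\nu/3$.

## 3 Clustering in $L^p$

The monotone norm $f$ is given by its values $f(\mathbf e_x)$ on the standard basis vectors, and by a subgradient oracle. On input $v\ge0$, the oracle returns $w\ge0$ such that
$$w\cdot v=f(v),\qquad\text{and}\qquad w\cdot u\le f(u)\ \text{ for all }u\ge0. \tag{4}$$
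By monotonicity, the positive part of any subgradient at $v$ satisfies (4). For $k$-median, $k$-means, $k$-center, and the sum of the $\ell$ largest distances, a call takes time $O(n)$. We write OPT for the minimum cost. It is attained, because centers may be confined to the bounding box of $X$.

**Improving a solution.** The main procedure receives a set $A$ of at most $k$ centers and an accuracy $0<\epsilon\le\frac14$. It uses the parameters
$$\delta=\frac{\epsilon}{10\cdot5^p},\qquad\eta=\frac\delta K,\qquad\theta=\frac\delta B,\qquad m=\left\lceil\frac{kB}{\delta^2}\right\rceil,\qquad D=k\left\lceil\log_2\frac1\epsilon\right\rceil\left\lceil1+\frac1{2\theta\delta}\right\rceil,$$
where $K$ and $B$ are as in Lemma 1.

A *state* consists of an anchor $a_j\in\mathbb R^d$ and a finitely supported fractional center $F_j$, for each $j=1,\dots,k$. It represents the centers $y_j=a_j+y(F_j)$. There are two kinds of moves. A *restart* places the anchor $a_j$ at $y_j$ and clears $F_j$. A *step* changes $F_j$ along the projected vector of a point in a net. The procedure tries all sequences of at most $D$ moves, as in the following pseudo-code.

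```
IMPROVE_ε(A)
  for all (a_1,…,a_k) ∈ A^k do
      SEARCH((a_j, 0)_{j=1..k}, D);
  Return the cheapest set of centers that was recorded.

SEARCH((a_j, F_j)_{j=1..k}, t)
  y_j ← a_j + y(F_j) for all j;   C ← {y_1,…,y_k};   v ← v^C;
  w ← the oracle's answer on v;   record C and its cost f(v);
  if t = 0 or f(v) = 0 then return;
  π_x ← w_x v_x / f(v) for all x ∈ X;
  for j = 1,…,k do
      call SEARCH with t−1, and with (a_j, F_j) replaced by (y_j, 0);
      for x ∈ X do
          G_xj ← g_{x − a_j};   N_xj ← ‖x − a_j‖^p;
          u_xj ← G_xj / √(B·N_xj)   (u_xj ← 0 if N_xj = 0);
      Π_j ← the projection of Lemma 4 for (u_xj)_x, π, and m;
      Z_j ← an (ε/k)-net under π of the points (Π_j G_xj, N_xj), x ∈ X;
      for x ∈ Z_j do
          call SEARCH with t−1, and with F_j replaced by Step_θ(F_j, Π_j G_xj);
```

Here $(\Pi_jG_{xj},N_{xj})$ is viewed as a point of $\mathbb R^{m+1}$, using the basis supplied by Lemma 4.

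**Lemma 6.** $\mathrm{IMPROVE}_\epsilon(A)$ takes time $T\cdot nd$ and makes at most $T$ oracle calls, where $T=(k/\epsilon)^{O(k\epsilon^{-q}\log^2(1/\epsilon))}$. Its output $C$ satisfies
$$(1-2\epsilon)\,\mathrm{cost}(C)\le(1+\epsilon)\,\mathrm{OPT}+\epsilon\,\mathrm{cost}(A).$$

**Proof.** We have $B=O(\epsilon^{2-q}\log(1/\epsilon))$. Hence $m=O(k\epsilon^{-q}\log(1/\epsilon))$ and $D=O(k\epsilon^{-q}\log^2(1/\epsilon))$. By Lemma 5, a state has $(k/\epsilon)^{O(1)}$ moves, so $(k/\epsilon)^{O(D)}$ states are visited. Every element of $\mathcal H$ that the algorithm handles has $(k/\epsilon)^{O(1)}d$ nonzero entries, which we store as a sorted list. By Lemmas 1, 4, and 5, a state is processed in time $(k/\epsilon)^{O(m)}nd$, with one oracle call. This proves the resource bounds.

Let $c_1,\dots,c_k$ be optimal centers, let $v^*$ be their distance vector, and let $c_{j(x)}$ be an optimal center closest to $x$. Consider the initial state in which each $a_j$ is a point of $A$ closest to $c_j$, and let $r_j$ be the distance from $c_j$ to $A$. By the triangle inequality,
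$$r_{j(x)}\le v^*_x+v^A_x . \tag{5}$$
In any state, put
$$\rho_j=\|c_j-a_j\|,\qquad R_j=\rho_j^p,\qquad F_j^*=F_{c_j-a_j},\qquad\Phi_j=\Phi(F_j,F_j^*).$$
Call $j$ *settled* if $\|y_j-c_j\|\le\epsilon r_j$. Call a move *useful* if it acts on an unsettled index $j$ and is either

- a restart made when $\|y_j-c_j\|\le\rho_j/2$, or
- a step that lowers $\Phi_j$ by at least $\theta\delta R_j$.

We claim that any sequence of useful moves from our initial state has length at most $D$. Whenever $F_j=0$, Lemma 1 gives $\Phi_j\le R_j/2$. Useful steps do not raise $\Phi_j$, so throughout the sequence
$$|F_j-F_j^*|_{\mathcal H}^2\le2\Phi_j\le R_j . \tag{6}$$
A settled index is never moved again. An unsettled index has $R_j>0$, since otherwise it would have been settled when its anchor was placed. Hence at most $1/(2\theta\delta)$ useful steps are made from any one anchor. Each useful restart at least halves $\rho_j$, so $j$ is settled after at most $\lceil\log_2(1/\epsilon)\rceil$ restarts. This proves the claim.

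It follows that the search visits a state that satisfies (6) and has no useful move. We show that the centers $C$ of this state satisfy the inequality of the lemma. We may assume that $f(v)>0$, where $v=v^C$.

For an unsettled $j$, write $V_j=F_j-F_j^*$ and define
$$W_j=\left\{x\in X:\ \mu(F_j)-\mu(F_j^*)-\langle\Pi_jG_{xj},V_j\rangle\ge\delta(N_{xj}+R_j)\right\}.$$
Since $|\Pi_jG_{xj}|_{\mathcal H}^2\le BN_{xj}$, Lemma 2 shows that any point of $W_j\cap Z_j$ would give a useful step. So $W_j$ misses $Z_j$. But membership in $W_j$ is a linear inequality in the point $(\Pi_jG_{xj},N_{xj})$. Therefore $\pi(W_j)<\epsilon/k$, and the union $W$ of these sets satisfies
$$\pi(W)\le\epsilon . \tag{7}$$

Next we bound the error caused by the projections. For an unsettled $j$, let
$$e_j(x)=\frac{|\langle G_{xj}-\Pi_jG_{xj},V_j\rangle|}{N_{xj}+R_j}\le\frac{\sqrt B}{2\sqrt{R_j}}\,|\langle u_{xj}-\Pi_ju_{xj},V_j\rangle| ,$$
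where we used $N_{xj}+R_j\ge2\sqrt{N_{xj}R_j}$. By Lemma 4 and (6), $\sum_x\pi_xe_j(x)^2\le B/(2m)$. Let $e(x)$ be the maximum of $e_j(x)$ over the unsettled indices, or $0$ if there are none. By the Cauchy–Schwarz inequality,
$$\sum_x\pi_xe(x)\le\sqrt{kB/m}\le\delta . \tag{8}$$

We now show that every $x\in X$ satisfies
$$v_x-v_x^*\le\epsilon(v_x^*+v_x^A)+\mathbf 1_W(x)\,v_x+2\cdot5^p\,(4\delta+e(x))\,v_x . \tag{9}$$
Let $j=j(x)$. There are three cases.

*Case 1:* $x\in W$ or $v_x\le v_x^*$. Then (9) is immediate.

*Case 2:* $j$ is settled. Then $v_x\le\|x-y_j\|\le v_x^*+\epsilon r_j$, and (9) follows from (5).

*Case 3:* $j$ is unsettled, $x\notin W$, and $v_x>v_x^*$. Put $s=\|x-y_j\|$, so that $s\ge v_x>v^*_x=\|x-c_j\|$. As the restart of $j$ is not useful,
$$\rho_j/2<\|y_j-c_j\|\le2s.$$
Thus $\rho_j\le4s$ and $\|x-a_j\|\le5s$, so $N_{xj}+R_j\le2\cdot5^ps^p$. Write $\ell=\ell_{x-a_j}$. Since $x\notin W_j$,
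$$\ell(F_j)-\ell(F_j^*)=\mu(F_j)-\mu(F_j^*)-\langle G_{xj},V_j\rangle\le(\delta+e(x))(N_{xj}+R_j).$$
Parts 2 and 3 of Lemma 1, with $K\eta=\delta$, now give
$$\begin{aligned}
s^p-(v_x^*)^p&\le\ell(F_j)-\ell(F_j^*)+\delta s^p+2\delta(N_{xj}+R_j)\\
&\le2\cdot5^p\,(4\delta+e(x))\,s^p .
\end{aligned}$$
Finally, $1-v_x^*/v_x\le1-v_x^*/s\le1-(v_x^*/s)^p$. This proves (9).

Multiply (9) by $w_x$ and sum over $x$. Using $w_xv_x=f(v)\pi_x$, together with (4), (7), and (8), we get
$$\begin{aligned}
f(v)&\le(1+\epsilon)\,w\cdot v^*+\epsilon\,w\cdot v^A+(\epsilon+10\cdot5^p\delta)f(v)\\
&\le(1+\epsilon)\,\mathrm{OPT}+\epsilon\,\mathrm{cost}(A)+2\epsilon f(v).
\end{aligned}$$
The output costs no more than $f(v)$. ∎

**The approximation scheme.** Because Lemma 6 can be iterated, a crude starting point suffices. We use the greedy algorithm of Dyer and Frieze [11] for weighted $k$-center, and include their short argument for completeness.

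**Lemma 7.** A set $A$ of at most $k$ centers with $\mathrm{cost}(A)\le3n\cdot\mathrm{OPT}$ can be found in time $O(nkd)$.

**Proof.** Put $b(x)=f(\mathbf e_x)>0$. For $v\ge0$,
$$\max_xb(x)v_x\le f(v)\le n\max_xb(x)v_x .$$
Let $x_1$ maximize $b(x)$. For $t=2,\dots,k+1$, let $x_t$ maximize $b(x)\cdot\mathrm{dist}(x,\{x_1,\dots,x_{t-1}\})$, and let $\beta_t$ be this maximum. The numbers $\beta_t$ do not increase. Take $A=\{x_1,\dots,x_k\}$. It suffices to show that $\beta_{k+1}\le3\,\mathrm{OPT}$.

For some $i<j$, the points $x_i$ and $x_j$ are served by the same optimal center. Thus
$$\|x_i-x_j\|\le\mathrm{OPT}\left(1/b(x_i)+1/b(x_j)\right).$$
If $b(x_j)\le2b(x_i)$, then $\beta_j\le b(x_j)\|x_i-x_j\|\le3\,\mathrm{OPT}$. Otherwise $i>1$. The distance to $\{x_1,\dots,x_{i-1}\}$ is then $\beta_i/b(x_i)$ from $x_i$, and at most $\beta_i/b(x_j)\le\beta_i/(2b(x_i))$ from $x_j$. So
$$\frac{\beta_i}{2b(x_i)}\le\|x_i-x_j\|\le\frac{3\,\mathrm{OPT}}{2b(x_i)},$$
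which gives $\beta_i\le3\,\mathrm{OPT}$. ∎

The complete algorithm is as follows.

```
NORMCLUSTERING_ε(X)
  A ← the solution of Lemma 7;
  repeat ⌈log₂(3n)⌉ times:  A ← IMPROVE_{1/4}(A);
  Output IMPROVE_{ε/10}(A).
```

**Theorem 8.** Fix $1\le p<\infty$, and let $q=\max\{2,p\}$. For every set of $n\ge2$ points in $(\mathbb R^d,L^p)$, every monotone norm $f$, every $k\ge1$, and every $0<\epsilon\le\frac12$, the deterministic algorithm NORMCLUSTERING finds at most $k$ centers of cost at most $(1+\epsilon)\,\mathrm{OPT}$. It takes time $T\cdot nd\log n$ and makes at most $T\log n$ oracle calls, where
$$T=(k/\epsilon)^{O(k\epsilon^{-q}\log^2(1/\epsilon))}.$$

**Proof.** By Lemma 6, one iteration of the loop turns a solution of cost $\gamma$ into a solution of cost at most $\frac52\mathrm{OPT}+\frac12\gamma$. By Lemma 7, the cost after $i$ iterations is at most $(5+3n/2^i)\,\mathrm{OPT}$. So the loop ends with $\mathrm{cost}(A)\le6\,\mathrm{OPT}$. With $\epsilon'=\epsilon/10\le\frac1{20}$, the output costs at most
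$$\frac{1+7\epsilon'}{1-2\epsilon'}\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.$$
The resource bounds follow from Lemma 6. ∎

## 4 Other Distances

**Sums of distances.** We first recover the four problems of [23].

**Corollary 9.** There is a deterministic $(1+\epsilon)$-approximation algorithm for minimizing the sum of distances to $k$ centers, with running time $(k/\epsilon)^{O(k\epsilon^{-2}\log^2(1/\epsilon))}\,nd\log n$, in the Hamming cube and in $\mathbb R^d$ with $L^1$, $L^2$, or squared $L^2$ distance.

**Proof.** For $L^1$ and $L^2$, apply Theorem 8 with $f(v)=\sum_x|v_x|$. For squared distances, take $p=2$, let $f$ be the Euclidean norm, and use accuracy $\epsilon/3$. For the cube, solve the instance in $(\mathbb R^d,L^1)$, where the optimum is no larger. Then replace each center by the coordinatewise majority of its cluster, which does not increase the cost. ∎

**Norm objectives in the Hamming cube.** From now on $X\subseteq\{0,1\}^d$, $p=1$, and centers must be binary. For a general objective, taking majorities no longer works. We use derandomized rounding [24] instead.

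**Lemma 10.** Given $y\in\mathbb R^d$ and $0<\epsilon\le1$, one can find in time $O(nd)$ a point $z\in\{0,1\}^d$ such that
$$\|x-z\|\le(1+\epsilon)\|x-y\|+2\epsilon^{-1}\ln n\qquad\text{for all }x\in X.$$

**Proof.** Clipping $y$ to $[0,1]^d$ increases no distance to $X$, so assume $y\in[0,1]^d$. Set $z_i=1$ with probability $y_i$, independently for each $i$. Then
$$\mathbb E\,(1+\epsilon)^{\|x-z\|}=\prod_i(1+\epsilon|x_i-y_i|)\le e^{\epsilon\|x-y\|}.$$
Hence $\sum_x(1+\epsilon)^{\|x-z\|}e^{-\epsilon\|x-y\|}$ has expectation at most $n$. Fix the bits one by one without raising the conditional expectation, at a cost of $O(n)$ per bit. In the end every term is at most $n$. Take logarithms and use $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$. ∎

The additive term matters only for centers that are close to a data point. The next lemma treats those by enumeration, following the schemes for 1-center [21, 22]. As in the analysis of [23], the guarantee holds separately for each data point.

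**Lemma 11.** Let $0<\epsilon\le\frac14$. In deterministic time $n^{O(\epsilon^{-2}\log(1/\epsilon))}d$ one can list $n^{O(\epsilon^{-2}\log(1/\epsilon))}$ points of the cube, such that for every $c\in\{0,1\}^d$ some listed point $z$ satisfies
$$\|x-z\|\le(1+5\epsilon)\|x-c\|\qquad\text{for all }x\in X.$$

**Proof.** Let $a$ be a data point closest to $c$, and put $\rho=\|c-a\|$. Thus $\rho\le\|x-c\|$ for all $x\in X$. The list includes $X$, so assume $\rho>0$. We distinguish two cases.

*Case 1:* $\rho\ge\epsilon^{-2}\ln n$. Use the parameters of Section 3, so that $\delta=\epsilon/50$. Start with $F=0$, and write $y=a+y(F)$. While some $x\in X$ has $\|x-y\|>(1+\epsilon)\|x-c\|$, replace $F$ by $\mathrm{Step}_\theta(F,g_{x-a})$. For such an $x$ we have $\|x-a\|\le2\|x-c\|$, so Lemma 1 gives
$$\begin{aligned}
\ell_{x-a}(F)-\ell_{x-a}(F_{c-a})&\ge\big((1-\delta)(1+\epsilon)-1-5\delta\big)\|x-c\|\\
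&\ge3\delta\|x-c\|\ \ge\ \delta(\|x-a\|+\rho).
\end{aligned}$$
By Lemma 2, each step lowers $\Phi(F,F_{c-a})$ by at least $\theta\delta\rho$. Its initial value is at most $\rho/2$. So the process stops after $O(\epsilon^{-2}\log(1/\epsilon))$ steps. Lemma 10 rounds the final $y$ to a point $z$ with $\|x-z\|\le((1+\epsilon)^2+2\epsilon)\|x-c\|$ for all $x$, as required.

This $z$ is determined by $a$ and the sequence of data points used. We list the outcomes of all such sequences.

*Case 2:* $\rho<\epsilon^{-2}\ln n$. For a binary point $z$, let $\Delta(z)$ be the set of coordinates where $z$ differs from $a$. Call $x\in X$ *near* if $|\Delta(x)|\le(1+1/\epsilon)\rho$. Start with $U=\emptyset$. While some near $x$ has $|(\Delta(x)\cap\Delta(c))\setminus U|>\epsilon\rho$, add $\Delta(x)$ to $U$. Since $|\Delta(c)|=\rho$, there are at most $1/\epsilon$ additions, and $|U|\le2\rho/\epsilon^2$.

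Define $z$ by $\Delta(z)=\Delta(c)\cap U$. For every $x\in X$,
$$\|x-z\|-\|x-c\|\le|(\Delta(x)\cap\Delta(c))\setminus U| .$$
If $x$ is near, the right side is at most $\epsilon\rho\le\epsilon\|x-c\|$. Otherwise $\|x-c\|>\rho/\epsilon$, and the right side is at most $\rho\le\epsilon\|x-c\|$.

To list $z$, enumerate $a$, $\rho$, the at most $1/\epsilon$ near points that define $U$, and the subsets of $U$ of size at most $\rho$. There are at most $(2e/\epsilon^2)^\rho=n^{O(\epsilon^{-2}\log(1/\epsilon))}$ such subsets. ∎

**Theorem 12.** Let $f$ be a monotone norm, let $0<\epsilon\le\frac12$, and let OPT be the minimum cost of $k$ centers in the Hamming cube. One can deterministically find at most $k$ binary centers

1. of cost at most $(1+\epsilon)\,\mathrm{OPT}+O(\epsilon^{-1}\log n)\,f(1,\dots,1)$, within the resource bounds of Theorem 8 for $p=1$;
2. of cost at most $(1+\epsilon)\,\mathrm{OPT}$, in time $T'd$ and with $T'$ oracle calls, where $T'=n^{O(k\epsilon^{-2}\log(1/\epsilon))}$.

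**Proof.** For the first part, apply Theorem 8 in $(\mathbb R^d,L^1)$ and round each center by Lemma 10, both with accuracy $\epsilon/3$. The bound follows from monotonicity and the triangle inequality for $f$.

For the second part, build the list of Lemma 11 with accuracy $\epsilon/5$, and output its cheapest $k$-tuple. Replacing each optimal center by its listed substitute multiplies every entry of the distance vector by at most $1+\epsilon$. Since $f$ is a monotone norm, this tuple costs at most $(1+\epsilon)\,\mathrm{OPT}$. ∎

By [9], the running time of the first part cannot be combined with the guarantee of the second, even for $k=1$, unless FPT = W[1].
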